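# Minimax Rates for Covariate Effects in Dense Latent Space Networks with an Unknown Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent space models are often fitted in order to measure the effect of an edge covariate while controlling for unobserved similarity between nodes. We determine how accurately this can be done in logistic models with bounded parameters. When the latent kernel is known only to be bounded and to satisfy the Schoenberg condition, the minimax risk for the coefficient is of exact order $1/\gamma(X)$, where $\gamma(X)$ is the factorization norm of the covariate matrix. This holds for every covariate and every set of observed pairs, and a polynomial-time estimator attains the rate. We also bound the risk when the latent component has exact or approximate dimension $k$. For incoherent covariates satisfying an eigenvalue condition, these upper and lower bounds agree up to logarithms and a constant factor in $k$; the estimator used there is not efficient. For $\pm1$ covariates with operator norm $O(\sqrt n)$ and a known sparsity level, the rate $n^{-1/2}$ persists down to bounded average degree.

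## 1 Introduction

A basic question about a network is whether an observed property of a pair of nodes makes an edge more likely. The answer may be distorted by unobserved properties that are correlated with the observed one. Latent space models [10] address this by giving each node an unobserved position $z_i$. The entries $A_{ij}$, $i<j$, of the adjacency matrix are independent Bernoulli variables with

$$
\operatorname{logit}P_{ij}=\alpha_i+\alpha_j+\beta X_{ij}+\ell(z_i,z_j). \tag{1}
$$

Here $X$ is the observed covariate, $\alpha$ describes degree heterogeneity, and $\ell$ is a kernel.

Ma and Ma [17] showed that the kernel need not be known. A single convex program fits (1) for all kernels satisfying their Schoenberg condition, which covers inner products, Gaussian kernels and negative distances. To separate $\beta X$ from the latent term, they assume that the stable rank $\|X\|_F^2/\|X\|_{\rm op}^2$ exceeds a large multiple of the fitted dimension $k$, and they suggest that a requirement of this kind cannot be avoided.

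In this paper we study two questions that their work raises.

* For which covariates can $\beta$ be estimated without knowing the kernel, and how accurately?
* How much is gained when the latent component is known to be nearly $k$-dimensional?

We treat $X$ as a fixed matrix, and the latent positions may depend on it in any way.

### 1.1 Main contributions

The parameters are bounded by a constant throughout. In items 1 and 2 the network is therefore dense.

1. **The exact rate for every covariate.** Over the Schoenberg class, the minimax risk is of order $1/\gamma(X)$, with no condition on $X$ and no logarithmic loss (Theorem 4.1). The quantity $\gamma(X)$ is the value of a semidefinite program. The lower bound would hold even if the edge probabilities were known. Thus, in the worst case and up to a constant, one network says as much about $\beta$ as infinitely many independent copies. A diverging stable rank is neither necessary nor sufficient for uniformly consistent estimation over this class.

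2. **The price of each latent dimension.** Let $\lambda_m$ be the largest number such that the doubly centered covariate has $m$ eigenvalues of one sign with at least that magnitude. For inner-product models of dimension $k$, the risk is governed by
$$
\min\Big\{\frac{k}{\max_{m>k}\sqrt m\,\lambda_m},\ \frac1{\gamma(X)}\Big\}.
$$
Roughly, the latent component removes the leading $k$ eigenvalues of each sign, and then conceals a shift of $k$ standard errors in what remains. We prove this up to logarithms and a constant factor in the cutoff $m>k$, for incoherent covariates satisfying an eigenvalue condition (Corollary 4.1). The result extends to approximately low rank kernels. Its upper bound uses an exhaustive search.

3. **A sparse case.** For $\pm1$ covariates with $\|X\|_{\rm op}=O(\sqrt n)$, the rate over the Schoenberg class is $n^{-1/2}$ at every known sparsity level down to bounded average degree (Theorem 4.4).

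For comparison, take a dense network and a covariate with independent random signs. Theorem 4.3 and Lemma 8.2 of [17] bound the error in $\beta$ by $\sqrt{k/n}$ in dimension $k$, and by $n^{-1/4}$ over the Schoenberg class. The optimal rates are the squares of these: $k/n$ up to logarithms for $k\le\sqrt n$, and $n^{-1/2}$.

### 1.2 Other related works

Graham [9] studied inference on $\beta$ with additive node effects. Chen, Fernández-Val and Weidner [6] allowed a fixed number of strong factors. Recent inferential theory for inner-product network models includes [13, 21]. Zeleneev [24] and Freeman and Weidner [8] allow unknown kernels, under assumptions on smoothness and on how the covariates are generated. To our knowledge, the minimax risk has not been determined as a function of an arbitrary covariate matrix.

The closest work is by Armstrong, Weidner and Zeleneev [1]. They consider linear panel models with possibly weak factors. They bound a preliminary error in nuclear norm, and then choose linear weights that control the worst-case bias. Such weights go back to Donoho's theory of linear functionals in Gaussian models [7], and our choice of weights follows this tradition. The logistic link creates a second-order bias which that theory does not cover. We control it by refitting the model for each linear functional, with the absolute values of its coefficients as likelihood weights.

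The factorization norm, also called the max-norm or $\gamma_2$ norm, is familiar from communication complexity [14] and matrix completion [5, 19]. Lemma 7.1 is a form of known inequalities descending from Littlewood's mixed norm inequality; see [2, 3]. Our lower bound in dimension $k$ uses moment matching, as in [12, 23]. Its representation by products of Gaussian determinants is borrowed from Lüscher's multiboson method [16]. Approximate reductions between location models are studied in [15], and the imaginary noise in our reduction is a device of Stefanski [20].

### 1.3 Organization

Section 2 defines the parameter spaces and the relevant features of $X$. Section 3 describes the estimators, and Section 4 states the results. Section 5 gives examples and Section 6 lists open problems. Proofs are in Section 7.

**Notation.** We write $\|B\|_F$, $\|B\|_{\rm op}$ and $\|B\|_*$ for the Frobenius, operator and nuclear norms, and $\|B\|_{(r)}$ for the sum of the $r$ largest singular values. The $i$th row of $B$ is $B_{i*}$, the entrywise product is $\circ$, and $\langle B,B'\rangle=\operatorname{Tr}(B^\top B')$. The set of observed pairs $e=\{i,j\}$, $i\ne j$, is $\Omega$. Sums over $e$ run over $\Omega$, and $(B,B')=\sum_eB_eB'_e$. Let $J=I-\mathbf 1\mathbf 1^\top/n$ and $\sigma(t)=1/(1+e^{-t})$. The $\varepsilon_e$ are independent random signs. The constants $c,C>0$ depend only on the bound $M$ introduced below.

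## 2 Latent space models

### 2.1 Parameter spaces

The matrix $X$ is symmetric with zero diagonal, and is scaled so that $\max_{e\in\Omega}|X_e|=1$. The Schoenberg condition says that $G=J(\ell(z_i,z_j))J$ is positive semidefinite. After redefining $\alpha$, model (1) becomes

$$
A_e\overset{\rm ind}{\sim}\text{Bernoulli}(\sigma(\Theta_e)),\qquad \Theta=\beta X+H,\qquad H=\alpha\mathbf 1^\top+\mathbf 1\alpha^\top+G. \tag{2}
$$

Fix $M\ge1$. The general class is

$$
\mathcal F=\{(\alpha,\beta,G):\ G\succeq0,\ \ |\beta|\le M,\ \ |\alpha_i|\le M\text{ and }G_{ii}\le M\text{ for all }i\}.
$$

Apart from the scaling of $M$, this is the class $\mathcal F_g$ of [17] without the centering of $G$ and the sign restriction on $\Theta$. Every bounded Schoenberg kernel is covered for a suitable $M$.

For $1\le k\le n$ and $0\le\tau\le M$, let $\mathcal F_{k,\tau}\subset\mathcal F$ consist of the parameters with

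$$
G=G_1+G_2,\qquad G_1,G_2\succeq0,\qquad \operatorname{rank}G_1\le k,\qquad \max_i(G_2)_{ii}\le\tau .
$$

Inner-product models of dimension $k$ correspond to $\tau=0$.

A Lipschitz Schoenberg kernel on a bounded subset of $\mathbb R^d$ gives $\tau=O(k^{-1/d})$ for every $k$. Indeed, $G$ is the Gram matrix of vectors whose squared distances are $O(\|z_i-z_j\|)$. Project these vectors onto the span of $k$ of them whose positions form an $O(k^{-1/d})$-net.

We often denote a parameter by its matrix $\Theta$. The minimax risks are

$$
\mathcal R(X)=\inf_{\hat\beta}\sup_{\mathcal F}\mathbb E|\hat\beta-\beta|,\qquad
\mathcal R_{k,\tau}(X)=\inf_{\hat\beta}\sup_{\mathcal F_{k,\tau}}\mathbb E|\hat\beta-\beta|.
$$

### 2.2 The factorization norm

For $B\in\mathbb R^\Omega$, define

$$
\gamma(B)=\min\Big\{\max_i(G_++G_-)_{ii}:\ G_\pm\succeq0,\ (G_+-G_-)_e=B_e\text{ for all }e\in\Omega\Big\}. \tag{3}
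$$

It measures how large two latent components must be for their difference to imitate $B$. It is a norm, with dual $\gamma^*(W)=\max\{(W,B):\gamma(B)\le1\}$.

If $\gamma(B)\le1$, then $B_{ij}=u_i^\top v_j$ on $\Omega$ for vectors of length at most one. To see this, take the rows of $[G_+^{1/2},\pm G_-^{1/2}]$. Conversely, polarization gives

$$
\gamma\big(\tfrac12(UV^\top+VU^\top)\big)\le\max_i\|U_{i*}\|\,\max_j\|V_{j*}\|. \tag{4}
$$

Hence $1\le\gamma(X)\le\sqrt n$, and $\gamma(H)\le3M$ on $\mathcal F$. The Schur product theorem gives $\gamma(B\circ B')\le\gamma(B)\gamma(B')$.

In (3), both $G_+-G_-$ and its diagonal have nuclear norm at most $n\gamma(B)$. When all pairs are observed, it follows that

$$
\|X\|_*\le2n\gamma(X),\qquad \gamma^*(X)\le n\|X\|_{\rm op}/2. \tag{5}
$$

### 2.3 The spectrum of the covariate

For results on $\mathcal F_{k,\tau}$ we assume that all pairs are observed. Fix an orthonormal eigenbasis of $\bar X=JXJ$. Let $\lambda_1^\pm\ge\lambda_2^\pm\ge\cdots$ be the magnitudes of its positive and negative eigenvalues, padded with zeros. When $\lambda_m^\pm>0$, let $\Pi_m^\pm$ project onto the first $m$ eigenvectors of that sign.

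Put $\lambda_m=\max(\lambda_m^+,\lambda_m^-)$, and let $\Pi_m$ be the projector for a sign attaining the maximum. Define

$$
\nu_m=\max_i(\Pi_m)_{ii},\qquad
\mu=1\vee\max_{m,i,\pm}\frac nm(\Pi_m^\pm)_{ii},\qquad
\bar\gamma=1\vee\max_i|\bar X|_{ii},
$$

where $|\bar X|=(\bar X^2)^{1/2}$. The number $\mu$ is an incoherence parameter. We have $|\bar X|=\sum_{\pm,m}(\lambda_m^\pm-\lambda_{m+1}^\pm)\Pi_m^\pm$, so $|\bar X|_{ii}\le\mu\|\bar X\|_*/n$. By (5),

$$
\bar\gamma\le2\mu\gamma(X). \tag{6}
$$

For given $k$ and $\tau$, the rates are expressed through

$$
\psi(q)=\min_{m>q}\frac{k\sqrt m+\tau n}{m\lambda_m},
$$

with the convention $1/0=\infty$.

## 3 Three estimation methods

The first two methods estimate contrasts $(W,\Theta)$. For a given $W$, define a weighted loss and a corrected plug-in value:

$$
h_W(\Theta')=\sum_e|W_e|\big\{\log(1+e^{\Theta'_e})-A_e\Theta'_e\big\},\qquad
T_W(\Theta')=\sum_eW_e\Big\{\Theta'_e+\frac{A_e-\sigma(\Theta'_e)}{\sigma'(\Theta'_e)}\Big\}.
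$$

The correction leaves a quadratic error on each pair, weighted by $|W_e|$. Minimizing $h_W$ controls exactly this weighted error.

### 3.1 A convex approach for the general class

**Algorithm 1.**

1. Find $W$ with $\gamma^*(W)=1$ and $(W,X)=\gamma(X)$, by solving the dual of (3).
2. Let $\Theta'$ minimize $h_W$ over $\mathcal F$.
3. Output $\hat\beta=T_W(\Theta')/\gamma(X)$.

Both programs are convex. A constant relative error in step 1 and a constant additive error in step 2 change only the constants in the analysis. The method therefore runs in polynomial time.

### 3.2 A search over subspaces for nearly low rank models

Fix $m>k$ with $\lambda_m>0$. Let $\mathcal W$ consist of $\Pi_m$ together with a $1/n$-net, in Frobenius norm, of the rank $k$ projectors whose range lies in that of $\Pi_m$. A volume argument gives such a net with $\log|\mathcal W|\le Cmk\log n$.

**Algorithm 2.**

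1. Let $\Theta^0$ be a maximum likelihood estimate over $\mathcal F_{k,\tau}$. Let $\hat{\mathcal T}$ be the set of parameters in $\mathcal F_{k,\tau}$ with $\|\Theta'-\Theta^0\|_F\le R$. Here $R^2=C_0(nk+\tau n^{3/2})$ and $C_0=C_0(M)$ is large.
2. For each $W\in\mathcal W$, let $\hat T_W$ be the value of $T_W$ at a minimizer of $h_W$ over $\hat{\mathcal T}$.
3. Output the coefficient of a parameter $\tilde\Theta\in\hat{\mathcal T}$ that minimizes $\max_{W\in\mathcal W}|\hat T_W-(W,\tilde\Theta)|$.

### 3.3 An estimating equation for sparse networks

Suppose instead that $\operatorname{logit}P_e=\log\rho+\Theta_e$, with $\rho$ known.

**Algorithm 3.**

1. Draw independent fair coins $\omega_e\in\{0,1\}$. Let $\Theta'=\beta'X+H'$ minimize $\sum_e\{\log(1+\rho e^{\Theta'_e})-2\omega_eA_e\Theta'_e\}$ over $\mathcal F$.
2. Output a minimizer over $[-M,M]$ of $|F(b)|$, where
$$
F(b)=\sum_e(1-\omega_e)X_e(1+\rho e^{\Theta'_e})\big\{\rho^{-1}A_ee^{-bX_e-H'_e}-(1-A_e)\big\}.
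$$

## 4 Theoretical results

### 4.1 The minimax rate for the general class

**Theorem 4.1.** *For every $n$, every nonempty $\Omega$ and every $X$,*

$$
\frac M{2\gamma(X)}\le\mathcal R(X)\le\frac C{\gamma(X)}.
$$

*Uniformly over $\mathcal F$, the output of Algorithm 1 satisfies*

$$
\mathbb P\big(|\hat\beta-\beta|>C\sqrt u/\gamma(X)\big)\le2e^{-u}\qquad\text{for all }u\ge1.
$$

*Moreover, $\mathcal F$ contains two parameters with identical edge probabilities on $\Omega$ whose coefficients differ by $M/\gamma(X)$.*

Thus $\beta$ is uniformly consistently estimable if and only if $\gamma(X)\to\infty$. The tail bound gives finite-sample confidence intervals. By the last statement, their length has the optimal worst-case order at any fixed coverage level above $1/2$.

### 4.2 Error bounds for nearly low rank models

**Theorem 4.2.** *Let all pairs be observed. If $m>k$, $\lambda_m>0$ and*

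$$
(m-k)\lambda_m\ge2\nu_m\|X\|_{(2k+2)}, \tag{7}
$$

*then the output of Algorithm 2 satisfies*

$$
\sup_{\mathcal F_{k,\tau}}\mathbb E|\hat\beta-\beta|\le C\sqrt{\log n}\ \frac{k\sqrt{n\nu_m}+\tau n}{(m-k)\lambda_m}.
$$

Condition (7) excludes eigenvalues that arise only from setting the unobserved diagonal of $X$ to zero. The second example in Section 5 shows that it cannot be dropped.

**Theorem 4.3.** *Let all pairs be observed, and let $n$ exceed an absolute constant. For every $X$, $k$ and $\tau$,*

$$
\mathcal R_{k,\tau}(X)\ge\frac c{\log^5n}\min\Big\{\frac{\psi(k/2)}\mu,\ \frac1{\bar\gamma}\Big\}.
$$

*If $\tau=0$, the factor $\mu$ can be deleted. If $k\le\log^2n$, then $\psi(k/2)$ can be replaced by $\psi(k)$.*

**Corollary 4.1.** *In the setting of Theorem 4.3, suppose that the minimum defining $\psi(2k)$ is attained at an $m$ with $\lambda_m\ge4\mu\|X\|_{(2k+2)}/n$. Then*

$$
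\frac c{\mu\log^5n}\min\Big\{\psi(k/2),\frac1{\gamma(X)}\Big\}\le\mathcal R_{k,\tau}(X)\le C\sqrt{\mu\log n}\,\min\Big\{\psi(2k),\frac1{\gamma(X)}\Big\}.
$$

*Proof.* The lower bound follows from Theorem 4.3 and (6). For the upper bound, the inequalities $m-k\ge m/2$ and $\nu_m\le\mu m/n$ give (7). Now combine Theorems 4.1 and 4.2. ∎

Since $\|X\|_{(2k+2)}\le2\sqrt k\,n$, the condition of the corollary holds whenever $\lambda_m\ge8\mu\sqrt k$.

*Remark 4.1.* For bounded $k$, both bounds hold with $\psi(k)$, provided that its minimizer satisfies (7). This follows from $m-k\ge m/(k+1)$.

### 4.3 A result for sparse networks

**Theorem 4.4.** *Let all pairs be observed and let $X_e\in\{-1,1\}$ for all $e$. Suppose that $\operatorname{logit}P_e=\log\rho+\Theta_e$, with $\Theta\in\mathcal F$ and a known $\rho\in[1/n,1]$. Then the output of Algorithm 3 satisfies*

$$
\sup_{\mathcal F}\mathbb E|\hat\beta-\beta|\le C\|X\|_{\rm op}/n.
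$$

*Every estimator has worst-case risk at least $M/(2\sqrt n)$.*

## 5 Examples

In this section $\approx$ denotes equality up to powers of $\log n$, and constants may depend on the example.

**Pair-specific covariates.** Let $X$ have off-diagonal entries $\pm1$ and $\|X\|_{\rm op}=O(\sqrt n)$, as holds with high probability for independent signs. Comparing Frobenius and operator norms gives $\lambda_m\asymp\sqrt n$ for $m\le cn$. Also $\gamma(X)\asymp\bar\gamma\asymp\sqrt n$. Scaling the two parameters in Theorem 4.1 by $\tau/M$ gives $\mathcal R_{k,\tau}\ge\tau/(2\gamma(X))$. Together with Theorems 4.1–4.3, this yields

$$
\mathcal R(X)\asymp n^{-1/2},\qquad \mathcal R_{k,\tau}(X)\approx\min\Big\{\frac kn+\frac\tau{\sqrt n},\ \frac1{\sqrt n}\Big\}.
$$

So knowing the dimension stops helping at about $k=\sqrt n$. For an unknown Lipschitz Schoenberg kernel on a bounded subset of $\mathbb R^d$, optimizing $k$ gives error $O(n^{-(d+2)/(2d+2)}\sqrt{\log n})$.

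**Shared group membership.** Divide the nodes into $K$ equal groups of size at least three, and let $X$ indicate membership in the same group. Then $X+I\succeq0$, so $\gamma(X)=1$. No estimator is uniformly consistent over $\mathcal F$, although the stable rank is of order $K$ and may diverge.

Now fix $K$ and $k$. The matrix $\bar X$ has $K-1$ eigenvalues equal to $n/K-1$ and $n-K$ equal to $-1$. If $K\ge k+2$, Theorem 4.2 with $m=K-1$ gives $\mathcal R_{k,0}=O(\sqrt{\log n}/n)$. If $K\le k+1$, then $J(X+I)J$ has rank at most $k$. A constant multiple of $X$ can then be absorbed into $H$ off the diagonal, and $\mathcal R_{k,0}\ge c$. In that case the eigenvalues $-1$ carry no information, and (7) fails for them.

**Proximity.** Place the nodes on a cycle, with $n$ divisible by four, and let $X$ indicate distance at most $n/4$. The stable rank is exactly $2$. The real Fourier basis diagonalizes $X$, so $\mu\le2$. The eigenvalue at an odd frequency $t$ is $(-1)^{(t-1)/2}\cot(\pi t/n)-1$. At nonzero even frequencies it is $0$ or $-2$.

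Hence $\lambda_m\le Cn/m$, with a matching lower bound for $m\le cn$. Splitting $X$ into its positive and negative parts and using (5) gives $\gamma(X)\asymp\|X\|_*/n\asymp\log n$. Therefore

$$
\mathcal R(X)\asymp\frac1{\log n},\qquad \mathcal R_{k,0}(X)\approx\frac{k^{3/2}}n\quad\text{for }k\le n^{2/3}.
$$

This covariate has bounded stable rank, yet its effect can be separated from every bounded Schoenberg kernel.

## 6 Discussion

**Sparse networks.** Theorem 4.4 is sharp for sign covariates with operator norm $O(\sqrt n)$. We do not know the rate for an arbitrary covariate when $\rho\to0$.

**Computation.** Algorithms 1 and 3 are efficient, but Algorithm 2 is not. It is open whether the bound of Theorem 4.2 is always attainable in polynomial time.

**Coherent covariates.** Corollary 4.1 loses powers of $\mu$ and $\log n$. A characterization of $\mathcal R_{k,\tau}(X)$ up to constants for every $X$ remains open.

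## 7 Proofs of main theorems

Write $\xi_e=A_e-P_e$, viewed also as a symmetric matrix with zero diagonal. The standard facts (T1)–(T6) are stated in Section 7.5.

### 7.1 Proof of Theorem 4.1

The proof uses two lemmas. The first shows that random signs cannot increase $\gamma^*$ by more than a constant factor on average.

**Lemma 7.1.** *Let $W$ be symmetric and supported on $\Omega$, and put $S(W)=\sum_i\|W_{i*}\|$. Then*

$$
S(W)\le2\gamma^*(W),\qquad \mathbb E\gamma^*(\varepsilon\circ W)\le6S(W).
$$

*Proof.* Let $U$ have rows $W_{i*}/\|W_{i*}\|$, with $0/0=0$. By (4), $B=(U+U^\top)/2$ has $\gamma(B)\le1$. Also $(W,B)=S(W)/2$. This proves the first claim.

For $y\in\{-1,1\}^n$, put $f_i(y)=|\sum_{j>i}\varepsilon_{ij}W_{ij}y_j|$. By (T1), $\gamma^*(\varepsilon\circ W)\le2\max_y\sum_if_i(y)$. The $f_i$ are independent, and $\mathbb Ef_i(y)\le\|W_{i*}\|$. Symmetrize with new signs $\varepsilon_i'$ and remove the absolute values by contraction (T2):

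$$
\mathbb E\max_y\sum_if_i(y)\le S(W)+2\,\mathbb E\max_y\sum_jy_j\sum_{i<j}\varepsilon_i'\varepsilon_{ij}W_{ij}\le3S(W).\qquad∎
$$

**Lemma 7.2.** *Let $\Theta\in\mathcal F$ be the true parameter. For a nonrandom $W$ and a nonrandom set $\mathcal T\subset\mathcal F$, put*

$$
\mathfrak R(\mathcal T,W)=\mathbb E\sup_{\Theta'\in\mathcal T}|(\varepsilon\circ W,\Theta'-\Theta)|.
$$

*Let $u\ge1$. With probability at least $1-2e^{-u}$, every $\Theta'\in\mathcal T$ with $h_W(\Theta')\le h_W(\Theta)$ satisfies*

$$
|T_W(\Theta')-(W,\Theta)|\le C\big\{\mathfrak R(\mathcal T,W)+\|W\|_F\sqrt u\big\}.
$$

*Proof.* Write $\Delta=\Theta'-\Theta$, and define

$$
Z_1=\sup_{\mathcal T}\Big|\sum_e|W_e|\xi_e\Delta_e\Big|,\qquad
Z_2=\sup_{\mathcal T}\Big|\sum_e\frac{W_e\xi_e}{\sigma'(\Theta'_e)}\Big|.
$$

All logits lie in $[-4M,4M]$. On this interval $\sigma'\ge c$, and $1/\sigma'$ is bounded and Lipschitz. Strong convexity and $h_W(\Theta')\le h_W(\Theta)$ give $\sum_e|W_e|\Delta_e^2\le CZ_1$.

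Taylor expansion at $\Theta'_e$ gives

$$
\Big|\Delta_e+\frac{\sigma(\Theta_e)-\sigma(\Theta'_e)}{\sigma'(\Theta'_e)}\Big|\le C\Delta_e^2.
$$

Hence $|T_W(\Theta')-(W,\Theta)|\le CZ_1+Z_2$.

In $Z_2$, separate the term $\sum_eW_e\xi_e/\sigma'(\Theta_e)$, whose mean absolute value is at most $C\|W\|_F$. Given $\xi$, each remaining summand of $Z_1$ or $Z_2$ is a $C$-Lipschitz function of $W_e\Delta_e$ that vanishes at zero. By (T2),

$$
\mathbb EZ_1+\mathbb EZ_2\le C\{\mathfrak R(\mathcal T,W)+\|W\|_F\}.
$$

Changing $A_e$ changes $Z_1$ and $Z_2$ by at most $C|W_e|$. Now apply (T3). ∎

**Proof of Theorem 4.1.** $1^\circ$ Let $W$ be as in Algorithm 1. Lemma 7.1 gives $\|W\|_F\le S(W)\le2$, and

$$
\mathfrak R(\mathcal F,W)\le6M\,\mathbb E\gamma^*(\varepsilon\circ W)+2M\,\mathbb E|(\varepsilon\circ W,X)|\le C.
$$

Also $|(W,\Theta)-\beta\gamma(X)|=|(W,H)|\le3M$. Lemma 7.2 now gives the tail bound. Integrating it bounds the risk.

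$2^\circ$ Let $G_\pm$ attain (3) for $X$, and put $\delta=M/\gamma(X)\le M$. The parameters $(0,0,\delta G_+)$ and $(0,\delta,\delta G_-)$ belong to $\mathcal F$ and have the same logits on $\Omega$. Any estimator has risk at least $\delta/2$ at one of them. ∎

### 7.2 Proof of Theorem 4.2

Write $\Pi=\Pi_m$, $\nu=\nu_m$, $r=2k+2$ and $\kappa=k\sqrt n+\tau n$. Then $m\le n\nu$, $\nu\le1$ and $\sqrt kR\le C\kappa$.

The covariate may be nearly collinear with the latent term, so a small error in $\Theta$ need not imply a small error in $H$. The next lemma avoids this difficulty by slicing the parameter space according to $\beta$.

**Lemma 7.3.** *For each $\Theta\in\mathcal F_{k,\tau}$ there is a set $\mathcal N\subset\mathcal F_{k,\tau}$ with $|\mathcal N|\le2Mn+1$ and the following property. For every $\Theta'\in\mathcal F_{k,\tau}$, some $\Theta''\in\mathcal N$ satisfies*

$$
\|\Theta''-\Theta\|_F\le\|\Theta'-\Theta\|_F,\qquad
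\|\Theta'-\Theta''\|_*\le2\sqrt r\|\Theta'-\Theta\|_F+2\tau n+\sqrt n.
$$

*Proof.* Cover $[-M,M]$ by closed intervals of length at most $1/n$. For each interval, put in $\mathcal N$ a parameter closest to $\Theta$ among those whose coefficient lies in that interval.

Given $\Theta'$, let $\Theta''$ be the representative of its interval. The first inequality holds by construction. The matrix $\Theta'-\Theta''$ is the sum of a matrix of rank at most $r$ and $(\beta'-\beta'')X+G_2'-G_2''$. The latter has nuclear norm at most $\sqrt n+2\tau n$. The second inequality follows from (T5). ∎

**Proof of Theorem 4.2.** $1^\circ$ *Localization.* By (T4) and Hoeffding's inequality, with probability at least $1-Cn^{-2}$,

$$
\|\xi\|_{\rm op}\le C\sqrt n,\qquad
|\langle\xi,\Theta''-\Theta\rangle|\le C\sqrt{\log n}\,\|\Theta''-\Theta\|_F\quad\text{for all }\Theta''\in\mathcal N.
$$

Put $t=\|\Theta^0-\Theta\|_F$. The diagonal contributes at most $Cn$ to $t^2$. Strong convexity of the negative log-likelihood and Lemma 7.3 give

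$$
t^2\le C\langle\xi,\Theta^0-\Theta\rangle+Cn\le C\big(\sqrt{nk}\,t+\tau n^{3/2}+n\big).
$$

So $t\le R$ when $C_0$ is large. On this event $\Theta\in\hat{\mathcal T}\subset\mathcal T$, where $\mathcal T=\{\Theta'\in\mathcal F_{k,\tau}:\|\Theta'-\Theta\|_F\le2R\}$ is nonrandom.

$2^\circ$ *Contrasts.* Each $W\in\mathcal W$ is a projector with $W\preceq\Pi$. Hence $\|W_{i*}\|^2=W_{ii}\le\nu$. By Lemma 7.3, the maximal inequality for the $|\mathcal N|$ sub-Gaussian sums, and (T4),

$$
\mathfrak R(\mathcal T,W)\le C\|W\|_F\sqrt{\log n}+C\kappa\,\mathbb E\|\varepsilon\circ W\|_{\rm op}\le C\kappa\sqrt{\nu\log n}.
$$

Here $\varepsilon\circ W$ is given a zero diagonal.

Apply Lemma 7.2 to $\Pi$ with $u=C\log n$, and to each rank $k$ projector in $\mathcal W$ with $u=Cmk\log n$. In both cases

$$
\|W\|_F\sqrt u\le Ck\sqrt{m\log n}\le C\kappa\sqrt{\nu\log n}.
$$

By a union bound, with probability at least $1-Cn^{-2}$, all $\hat T_W$ are within $C\kappa\sqrt{\nu\log n}$ of $(W,\Theta)$.

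Let $\Delta=\tilde\Theta-\Theta=\delta X+\Delta_H$, where $\delta=\hat\beta-\beta$. Step 3 of the algorithm gives

$$
|(W,\Delta)|\le C\kappa\sqrt{\nu\log n} \tag{8}
$$

for all $W\in\mathcal W$. Since $\|\Delta\|_F\le Cn$, the bound extends from the net to all rank $k$ projectors $W\preceq\Pi$.

$3^\circ$ *The coefficient.* What follows is symmetric in $\Theta$ and $\tilde\Theta$. Exchanging them if necessary, assume that $\delta\,\Pi\bar X\Pi\succeq0$.

Choose a rank $k$ projector $W\preceq\Pi$ whose range contains that of $\Pi G_1\Pi$, and set $Q=\Pi-W$. Then $Q\mathbf 1=0$ and $QG_1Q=0$. Since $\tilde G\succeq0$ and $\operatorname{Tr}G_2\le\tau n$,

$$
\langle Q,\Delta\rangle=\delta\langle Q,\bar X\rangle+\langle Q,\tilde G\rangle-\langle Q,G_2\rangle\ge|\delta|(m-k)\lambda_m-\tau n.
$$

On the other hand, $X$ has zero diagonal, so (8) gives

$$
\langle Q,\Delta\rangle=2(Q,\Delta)+\sum_iQ_{ii}(\Delta_H)_{ii}\le C\kappa\sqrt{\nu\log n}+\nu\|\Delta_H\|_*.
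$$

By (T5),

$$
\|\Delta_H\|_*\le\|\Delta_H\|_{(r)}+2\tau n\le\sqrt r\|\Delta\|_F+|\delta|\,\|X\|_{(r)}+2\tau n\le C\kappa+|\delta|\,\|X\|_{(r)}.
$$

Combining the last three displays with (7) yields

$$
\tfrac12|\delta|(m-k)\lambda_m\le C\sqrt{\log n}\,(k\sqrt{n\nu}+\tau n).
$$

The exceptional events add at most $Cn^{-2}$ to the risk. This is absorbed in the stated bound, because $\sqrt m\lambda_m\le\|X\|_F\le n$. ∎

### 7.3 Proof of Theorem 4.3

We first pass to a Gaussian experiment. We then show that two random low rank matrices can conceal a deterministic shift of much higher rank.

Let $\Xi$ denote a symmetric Gaussian matrix with density proportional to $\exp(-\|\Xi\|_F^2/4)$. Its off-diagonal entries are standard normal, and its law is invariant under orthogonal conjugation. Put

$$
\eta=(3\log n)^{-1/2},\qquad D=\lceil5\log_2n\rceil.
$$

**Lemma 7.4.** *There is a randomized map, not depending on $\Theta$, that takes $\Theta+\eta\Xi$ to a graph whose law is within total variation distance $1/n$ of (2).*

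*Proof.* If $|t|\le\pi/2$, then $e^{-y-\mathrm it}$ has nonnegative real part, so $\operatorname{Re}\sigma(y+\mathrm it)\in[0,1]$. With $g'$ standard normal, define

$$
\varphi(y)=\mathbb E\big[\operatorname{Re}\sigma(y+\mathrm i\eta g')\,\mathbf 1\{|\eta g'|\le\pi/2\}\big]\in[0,1].
$$

Given $Y=\Theta+\eta\Xi$, draw the edges independently with probabilities $\varphi(Y_e)$.

Let $\zeta=\eta(g+\mathrm ig')$, with $g$ an independent standard normal variable. Its law is rotation invariant, and

$$
p:=\mathbb P(|\zeta|>\pi/2)=e^{-\pi^2/(8\eta^2)}\le n^{-3}.
$$

The function $\sigma$ is holomorphic on $\{|\operatorname{Im}z|<\pi\}$. By the mean value property, the event $|\zeta|\le\pi/2$ contributes exactly $(1-p)\sigma(\theta)$ to $\mathbb E\varphi(\theta+\eta g)$. Its complement contributes a number in $[0,p]$. Each edge probability is therefore correct to within $n^{-3}$. Summing over the pairs finishes the proof. ∎

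**Lemma 7.5.** *There are $y_1,\dots,y_D$ and $y_1',\dots,y_D'$ in $(0,1)$ such that*

$$
\sum_ly_l-\sum_ly_l'=\frac1{4D^2},\qquad \sum_ly_l^j=\sum_l(y_l')^j\quad\text{for }2\le j\le D.
$$

*Proof.* Let $\chi$ be the Chebyshev polynomial of degree $D$ on $[0,1]$, and let $y_l$ be its roots. It is bounded by one on $[0,1]$ and takes the values $\pm1$ alternately at $D+1$ points.

Put $s=1/(4D^2)$, and let $\chi_1$ be the polynomial part of $\chi(y)e^{s/y}$. By Taylor's theorem and (T6), the polynomial part of $\chi(y)/y^j$ is bounded on $[0,1]$ by $(2D^2)^j$. Hence $|\chi_1-\chi|\le e^{1/2}-1<1$ there. It follows that $\chi_1$ has $D$ roots $y_l'$ in $(0,1)$.

The two polynomials have the same leading coefficient, so

$$
\prod_l(1-y_l'z)=e^{sz}\prod_l(1-y_lz)+O(z^{D+1}).
$$

Take logarithms and compare coefficients. ∎

**Lemma 7.6.** *There is an absolute constant $c_0>0$ with the following property. Let $N\ge1$ and $m$ be integers with $ND\le m\le n$. Let $\Sigma\succeq0$ have dimension at most $m$, with*

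$$
\sqrt m\,\|\Sigma\|_{\rm op}\le c_0N/D^2.
$$

*Let $w_1,\dots,w_n$ be vectors of the same dimension. Then there are random matrices $G^{(0)},G^{(1)}\succeq0$ of rank at most $ND$, independent of $\Xi$, such that:*

1. *$w_i^\top G^{(a)}w_i\le CD^4\,w_i^\top\Sigma w_i$ for all $i$ and $a=0,1$;*
2. *the laws of $G^{(0)}+\Xi$ and $\Sigma+G^{(1)}+\Xi$ are within total variation distance $C/n$.*

*Proof.* Repeat each number in the two lists of Lemma 7.5 $N$ times, and multiply it by $4D^2/N$. This gives weights $x_l^{(0)}$ and $x_l^{(1)}$, $l\le ND$, in $(0,4D^2/N)$. Their power sums $p_j^{(a)}=\sum_l(x_l^{(a)})^j$ satisfy

$$
p_1^{(0)}=1+p_1^{(1)}\le4D^3,\qquad p_j^{(0)}=p_j^{(1)}\quad\text{for }2\le j\le D. \tag{9}
$$

For a matrix $U$ with columns $u_1,\dots,u_{ND}$, put

$$
G_a(U)=\sum_lx_l^{(a)}\Sigma^{1/2}u_lu_l^\top\Sigma^{1/2},\qquad \Theta_a(U)=a\Sigma+G_a(U).
$$

Let $C_1$ be the constant in (T4), and put $K=C_1+2$. Define a joint law $\mathbb Q_a$ of $(U,Y)$, with $Y$ symmetric, by a density proportional to

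$$
\mathbf 1\{\|Y\|_{\rm op}\le K\sqrt m\}\,
\exp\Big(-\tfrac14\|Y\|_F^2+\tfrac12\langle\Theta_a(U),Y\rangle-\tfrac12\|U\|_F^2\Big).
$$

Write $B=\Sigma^{1/2}Y\Sigma^{1/2}$. On the support, $x_l^{(a)}\|B\|_{\rm op}\le4c_0K\le1/2$ when $c_0$ is small. The density is therefore integrable.

*The marginal law of $Y$.* Integrating out $u_l$ produces the factor $\det(I-x_l^{(a)}B)^{-1/2}$. So the marginal density is proportional to

$$
\mathbf 1\{\|Y\|_{\rm op}\le K\sqrt m\}\,
\exp\Big(-\tfrac14\|Y\|_F^2+\tfrac a2\operatorname{Tr}B+\tfrac12\sum_{j\ge1}\frac{p_j^{(a)}}j\operatorname{Tr}B^j\Big).
$$

By (9), the exponents for $a=0$ and $a=1$ differ only in the terms with $j>D$. Their difference is at most $ND\,m\,2^{-D}\le n^{-3}$. The two marginals are thus within total variation distance $Cn^{-3}$.

*The law of $U$ given $Y$.* The columns are independent centered Gaussian vectors with covariances $(I-x_l^{(a)}B)^{-1}\preceq2I$. Let $\mathcal E$ be the event

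$$
\|U\|_{\rm op}\le C_1\sqrt m,\qquad (w_i^\top\Sigma^{1/2}u_l)^2\le C(\log n)\,w_i^\top\Sigma w_i\quad\text{for all }i,l.
$$

By (T4) and a union bound, $\mathbb Q_a(\mathcal E)\ge1-C/n$. Here we used $m\ge D$. On $\mathcal E$, the matrix $G_a(U)$ satisfies claim 1, by (9). For small $c_0$ it also satisfies

$$
\|\Theta_a(U)\|_{\rm op}\le\|\Sigma\|_{\rm op}\Big(1+\frac{4D^2}NC_1^2m\Big)\le2\sqrt m.
$$

*The law of $Y$ given $U$.* This is the law of $\Theta_a(U)+\Xi$, conditioned to have operator norm at most $K\sqrt m$. For $U\in\mathcal E$, the conditioning event has probability at least $1-e^{-m}$, by (T4).

Let $G^{(a)}$ have the law of $G_a(U)$ under $\mathbb Q_a(\cdot\mid\mathcal E)$. Then the law of $a\Sigma+G^{(a)}+\Xi$ is within $C/n$ of the marginal law of $Y$ under $\mathbb Q_a$. Claim 2 follows. ∎

**Proof of Theorem 4.3.** Put $L=2\log_2(2n)$. Let $k_0=k$ if $k<2LD$, and let $k_0=\lfloor k/2\rfloor$ otherwise. The first case includes all $k\le\log^2n$. Let $\mu'=\mu$ if $\tau>0$, and $\mu'=1$ if $\tau=0$. With a small absolute constant $c_1$, set

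$$
\epsilon=\frac{c_1}{\log^5n},\qquad \delta=\epsilon\min\Big\{\frac{\psi(k_0)}{\mu'},\ \frac1{\bar\gamma}\Big\}.
$$

It suffices to prove that $\mathcal R_{k,\tau}(X)\ge\delta/4$.

$1^\circ$ *Two hypotheses.* Under hypothesis 0, take $\beta=0$ and $\alpha=0$. Under hypothesis 1, take $\beta=\delta$ and choose $\alpha$ so that

$$
\alpha\mathbf 1^\top+\mathbf 1\alpha^\top+\delta X=\delta\bar X.
$$

This requires only $|\alpha_i|\le3\delta/2\le M$.

For each sign, divide the eigenvectors of $\bar X$ into a head, consisting of the first $k_0$, and bands with indices in $[m,2m)$, where $m=2^j(k_0+1)$ and $j\ge0$. There are at most $L$ nonempty bands. Call the heads and bands *blocks*. On each block, $\delta\bar X$ equals $\pm\Sigma$ for some $\Sigma\succeq0$.

For each block we choose, independently, a pair $G^{(0)},G^{(1)}\succeq0$ supported on it such that $G^{(0)}+\eta\Xi$ and $\Sigma+G^{(1)}+\eta\Xi$ are close in law. On a positive block, hypothesis $a$ receives $G^{(a)}$. On a negative block it receives $G^{(1-a)}$. Under each hypothesis, $G$ is the sum of the matrices received.

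$2^\circ$ *The choice for each block.* For a head, take $(G^{(0)},G^{(1)})=(\Sigma,0)$. For the band starting at $m$, the definition of $\psi$ gives

$$
m\|\Sigma\|_{\rm op}\le\delta m\lambda_m\le\epsilon(k\sqrt m+\tau n)/\mu'.
$$

There are three cases.

(a) Suppose that $\tau n\ge k\sqrt m$, so that $\mu'=\mu$. Take $(\Sigma,0)$. In the original coordinates, $\Sigma_{ii}\le\|\Sigma\|_{\rm op}\cdot2\mu m/n\le4\epsilon\tau$. These matrices form $G_2$, whose diagonal is at most $4L\epsilon\tau\le\tau$.

(b) Suppose that $\tau n<k\sqrt m$ and $k<2LD$. Take $(0,0)$. Then $\|\Sigma\|_F\le2\epsilon k$, so the two Gaussian laws are within total variation distance $\|\Sigma\|_F/\eta\le4\epsilon LD/\eta$.

(c) Suppose that $\tau n<k\sqrt m$ and $k\ge2LD$. Put $N=\lfloor k/(2LD)\rfloor\ge k/(4LD)$. Then $ND\le m\le n$, and for small $c_1$,

$$
\sqrt m\,\|\Sigma/\eta\|_{\rm op}\le2\epsilon k/\eta\le c_0N/D^2.
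$$

Apply Lemma 7.6 to $\Sigma/\eta$, with $w_i$ the projection of the $i$th coordinate vector onto the band. Multiply the resulting matrices by $\eta$.

$3^\circ$ *Membership.* Under each hypothesis, $G_1$ consists of one head and the matrices from case (c). If case (c) does not occur, its rank is at most $k_0\le k$. Otherwise its rank is at most $k/2+LND\le k$.

The matrices $\Sigma$ over all blocks sum to $\delta|\bar X|$. Hence $G_{ii}\le CD^4\delta\bar\gamma\le1\le M$. Both priors are therefore supported on $\mathcal F_{k,\tau}$.

$4^\circ$ *Indistinguishability.* In the eigenbasis of $\bar X$, the matrix $\Theta$ is block diagonal under both hypotheses. The diagonal blocks of $\Theta+\eta\Xi$ are independent, and the other entries are independent noise. The total variation distance between the two mixtures is at most

$$
L\Big(\frac{4\epsilon LD}\eta+\frac Cn\Big)\le\frac14.
$$

By Lemma 7.4, the two mixtures of graph laws are within distance $1/4+2/n\le1/2$. Since $|\hat\beta|+|\hat\beta-\delta|\ge\delta$, the two Bayes risks sum to at least $\delta/2$. Thus $\mathcal R_{k,\tau}(X)\ge\delta/4$. ∎

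### 7.4 Proof of Theorem 4.4

The two parameters in Theorem 4.1 give the same law for every $\rho$. Since $\gamma(X)\le\sqrt n$, the lower bound follows. For the upper bound, put $g=n\|X\|_{\rm op}$. Then $cn^{3/2}\le g\le n^2$, and $\gamma^*(X)\le g/2$ by (5).

$1^\circ$ *The preliminary fit.* Write $\Delta=\Theta'-\Theta$ and $\xi'_e=2\omega_eA_e-P_e$. The $\xi'_e$ are independent and centered, with variance at most $C\rho$. Strong convexity gives

$$
c\rho\sum_e\Delta_e^2\le(\xi',\Delta)\le6M\gamma^*(\xi')+2M|(\xi',X)|.
$$

By symmetrization, Lemma 7.1 and Jensen's inequality, the right side has mean at most $Cn^{3/2}\sqrt\rho\le Cg$.

Pairing $\Delta$ with $X$ gives $\binom n2|\beta'-\beta|\le|(X,\Delta)|+3Mg$. Since $H'-H=\Delta-(\beta'-\beta)X$, it follows that

$$
\sum_e(H'_e-H_e)^2\le C\Big(\sum_e\Delta_e^2+g\Big).
$$

Consequently,

$$
\mathbb E\,\rho\sum_e|\Delta_e|\,|H'_e-H_e|\le Cg. \tag{10}
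$$

$2^\circ$ *The equation at the true coefficient.* Condition on $\omega$ and on the $A_e$ with $\omega_e=1$. The conditional variance of $F(\beta)$ is at most $Cn^2/\rho\le Cg^2$. Its conditional mean is

$$
\sum_e(1-\omega_e)X_e\big(e^{H_e-H'_e}-1\big)\frac{1+\rho e^{\Theta'_e}}{1+\rho e^{\Theta_e}}.
$$

The fraction is $1+O(\rho|\Delta_e|)$. By (10), replacing it by one costs at most $Cg$ in expectation.

Submultiplicativity shows that the array $(e^{H_e-H'_e}-1)_e$ has $\gamma$-norm at most $e^{6M}$. The remaining sum is therefore bounded in absolute value by $C\gamma^*((1-\omega)\circ X)$. Write $1-\omega_e=(1+\varepsilon_e)/2$. Lemma 7.1 then bounds the mean of this quantity by $Cg$. Hence $\mathbb E|F(\beta)|\le Cg$.

$3^\circ$ *The slope.* For $|b|\le M$,

$$
-F'(b)\ge c\rho^{-1}\sum_e(1-\omega_e)A_e.
$$

By Chebyshev's inequality, the right side exceeds $c'n^2$ except with probability $C/(n^2\rho)\le C/n$. Outside this event, $|\hat\beta-\beta|\le2|F(\beta)|/(c'n^2)$. Therefore

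$$
\mathbb E|\hat\beta-\beta|\le Cg/n^2+C/n\le C\|X\|_{\rm op}/n.\qquad∎
$$

### 7.5 Additional technical lemmas

**(T1) Grothendieck's inequality** [18]. For a real matrix $B$ and vectors $u_i,v_j$ of length at most one,
$$
\sum_{i,j}B_{ij}u_i^\top v_j\le2\max_{x,y\in\{-1,1\}^n}x^\top By.
$$

**(T2) Symmetrization and contraction** [11]. For independent processes $f_i$,
$$
\mathbb E\sup_t\sum_i\big(f_i(t)-\mathbb Ef_i(t)\big)\le2\,\mathbb E\sup_t\sum_i\varepsilon_if_i(t),
$$
and the same holds with absolute values around the sums. For 1-Lipschitz functions $\phi_i$ vanishing at zero,
$$
\mathbb E\sup_t\sum_i\varepsilon_i\phi_i(t_i)\le\mathbb E\sup_t\sum_i\varepsilon_it_i.
$$
With absolute values around the sums, this holds with an extra factor of two.

**(T3) Bounded differences** [4]. Suppose that $Z$ is a function of independent variables, and that changing the $e$th one changes $Z$ by at most $c_e$. Then $Z\le\mathbb EZ+(u\sum_ec_e^2/2)^{1/2}$ with probability at least $1-e^{-u}$.

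**(T4) Random matrices.** For symmetric $W$ with zero diagonal, $\mathbb E\|\varepsilon\circ W\|_{\rm op}\le\sqrt{2\log(2n)}\max_i\|W_{i*}\|$; see [22]. Next, let $Z$ have both dimensions at most $m$, and suppose that $x^\top Zy$ is centered and sub-Gaussian with variance proxy $2$ for all unit vectors $x,y$. A union bound over $1/4$-nets of the two spheres gives $\|Z\|_{\rm op}\le C_1\sqrt m$ with probability at least $1-e^{-m}$, for an absolute constant $C_1$.

**(T5) The Eckart–Young–Mirsky theorem.** If $B'$ has rank at most $r$, then $\|B\|_*\le\|B\|_{(r)}+\|B-B'\|_*$.

**(T6) Markov's inequality for polynomials.** A polynomial $p$ of degree at most $D$ satisfies $\max_{[0,1]}|p'|\le2D^2\max_{[0,1]}|p|$.
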